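\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\begin{document}

\title{A Dimension-Free Gaussian Isolation Lemma for Bounded Integer Vectors and the Accuracy of Differentially Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private selection is usually analyzed through the loss in score, but in genomic applications it is judged by how often it returns the top candidate itself. We bound this probability for i.i.d.\ records, allowing arbitrary dependence among the $m$ candidates. The scores are either sums of integer entries from a fixed range or transmission disequilibrium test (TDT) statistics. If every two candidates differ on at least $k$ records in expectation and $\epsilon\le1$, an efficient $\epsilon$-differentially private mechanism misses the exact winner with probability at most $\mathrm{polylog}(mk)/(\epsilon\sqrt{k})$, however large the dataset is. For binary sums this is optimal up to logarithmic factors. For the TDT, adding noise at one scale common to all candidates, as existing global and smooth sensitivity-based methods do, gives no such guarantee.

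The main tool is a new isolation lemma. Given any $m$ sets whose elements have independent standard Gaussian weights, with probability $1-O(\eta\log m)$ the heaviest set $S$ outweighs every other set $S'$ by $\eta\sqrt{|S\triangle S'|}$. This is sharp and does not depend on the size of the ground set. It extends to vectors in $\{0,\dots,q\}^N$ for every fixed $q$, with a higher power of $\log m$.
\end{abstract}

\section{Introduction}

A differentially private selection mechanism \cite{dmns,mt} chooses a candidate with a high score on sensitive data. Yamamoto and Shibuya \cite{ys} proposed calibrating its noise to {\it smooth sensitivity} \cite{nrs}. Their aim was to find the most significant single nucleotide polymorphism (SNP) in a family study, and they measured {\it accuracy} as the probability of returning exactly that SNP. They evaluated it experimentally and left open a general analysis in terms of the characteristics of the data.

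The usual utility theorems do not provide such an analysis. They show that the selected score is close to the maximum, which identifies the winner only if the runner-up is far behind. For independent candidates, this gap can be computed. Nearby SNPs, however, are strongly dependent, and two of them may differ in only a small fraction of the records. Their scores are then almost tied, and many such ties can overlap in complicated ways.

We show that the pattern of dependence hardly matters. For i.i.d.\ records and the scores considered here, a rival that differs from the winner on $k$ records is typically behind by about $\sqrt{k}$ records or more, up to logarithmic factors, simultaneously for all rivals. Our contributions are the following.
\begin{enumerate}
\item We prove a dimension-free isolation lemma for $m$ vectors in $\{0,\dots,q\}^N$ under Gaussian weights and arbitrary offsets (Theorem 2). The winner leads every rival by $\eta$ times their Euclidean distance, except with probability $O_q(\eta(\log m)^{2^{q-1}})$. For $q=1$ this is sharp. As a by-product, a random shadow of a 0/1-polytope with $m$ vertices has $O(\log m)$ vertices in expectation.

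\item We bound the accuracy of private selection for i.i.d.\ records when every two candidates differ on at least $k$ records in expectation (Theorem 4). The term of the failure probability that depends on privacy is $O(\log m/(\epsilon\sqrt{k}))$ for binary sums and $O(\log^2m/(\epsilon\sqrt{k}))$ for the TDT. The remaining term is $\mathrm{polylog}(mk)/\sqrt{k}$. Neither depends on the number $n$ of records.

\item For sums of bounded integers over i.i.d.\ records, we also obtain a guarantee without separation (Theorem 5). In particular, for any $m$ binary classifiers, any distribution, and $\epsilon\le1$, with probability $0.99$ the private and non-private empirical risk minimizers disagree on only a $\mathrm{polylog}(m)/(\epsilon^2n)$ fraction of inputs.

\item We show that, for binary sums and $\epsilon\le1$, the term $\log m/(\epsilon\sqrt{k})$ is unavoidable in the worst case (Theorem 6). We also show that, for every $k$, mechanisms with a common noise scale can fail on the TDT with constant probability when $n$ is large (Theorem 7).
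\end{enumerate}

The results are theoretical, and we have not optimized the constants.

\section{Related Work}

This section describes the closest earlier results and the ideas we borrow from them.

\subsection{Differentially Private Selection}

The exponential mechanism \cite{mt} and permute-and-flip \cite{ms,ding} use global sensitivity. The mechanisms of \cite{ys} and of Chaves et al.\ \cite{snm} use one smooth upper bound for all candidates. Global sensitivities that vary among candidates are treated in \cite{rs,almw}. Methods based on stability or margins \cite{st,chs} benefit from a large gap, which they take as a hypothesis on the input.

The mechanism we analyze is a distance-based exponential mechanism of the kind introduced by Johnson and Shmatikov \cite{js} and Asi and Duchi \cite{ad}. We claim no novelty for it. What is new is the proof that the gap it needs is present.

\subsection{Isolation and Stability of Maximizers}

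The isolation lemma of Mulmuley, Vazirani, and Vazirani \cite{mvv}, its integer version \cite{ks}, and the winner gap bound of Beier and V\"ocking \cite{bv} take a union bound over the $N$ coordinates. Their failure probability grows with $N$, and their gap does not grow with the distance to the rival. For 0/1 vectors and Gaussian weights, Theorem 2 improves both features, since $\log_2m\le N$.

Gaussian anti-concentration inequalities \cite{naz,cck} bound the probability that a maximum is close to a fixed level, whereas we need the gap between dependent competitors. Caponnetto and Rakhlin \cite{cr} proved that, in a Donsker class, hypotheses whose total loss is within $o(\sqrt n)$ of the minimum have vanishing diameter. For finite classes with bounded integer losses, Theorem 5 bounds the disagreement at the rate $1/n$ for a fixed tolerance.

Our Lemma 1 is a multiscale relative of the orientation of one-inclusion graphs \cite{hlw}, and its proof uses the privacy argument of \cite{mt}. Measuring a cell by moving its walls is in the spirit of \cite{naz}.

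\section{Preliminaries}

We recall differential privacy and then specify the scores and the data model.

\subsection{Differential Privacy}

Let $D$ be a finite set of possible records, and let $d(x,y)$ be the Hamming distance on $D^n$.

\begin{definition}
$($$\epsilon$-Differential Privacy \cite{dmns}$)$\\
A mechanism $\cM$ is $\epsilon$-differentially private if $\Pr[\cM(x)\in\mathcal S]\le e^\epsilon\Pr[\cM(y)\in\mathcal S]$ for every set $\mathcal S$ whenever $d(x,y)=1$.
\end{definition}

Let $\cR$ be the set of candidates, and let $m\ge3$ be an upper bound on $|\cR|$. If $|T(x,r)-T(y,r)|\le1$ for all $r$ whenever $d(x,y)=1$, then drawing $r$ with probability proportional to $e^{-\epsilon T(x,r)/2}$ is $\epsilon$-differentially private \cite{mt}.

\subsection{Score Functions}

Each candidate $r$ assigns an entry $v_r(z)$ to each record $z$. We identify a dataset with its counting measure and define the scores for every measure $X$ on $D$.

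\begin{definition}
$($Sum Score$)$\\
Here $D=\{0,\dots,q\}^{\cR}$, $v_r(z)=z_r$, and $u(X,r)=\int v_r\,\mathrm dX$.
\end{definition}

In the TDT \cite{tdt}, we take a record to be one parent. Its entry at a SNP is $0$ if the parent is homozygous, and otherwise $\pm1$ according to the transmitted allele.

\begin{definition}
$($TDT Score$)$\\
Here $D$ consists of all vectors in $\{-1,0,1\}$ indexed by the SNPs, and $q=2$. SNP $i$ gives two candidates, with $v_r(z)=z_i$ and $v_r(z)=-z_i$. With $b=X(v_r=1)$ and $c=X(v_r=-1)$,
\[
u(X,r)=\frac{b-c}{\sqrt{b+c}},
\]
and $u(X,r)=0$ if $b+c=0$.
\end{definition}

A maximizer of $u$ identifies a SNP that maximizes $\chi^2_{TDT}=(b-c)^2/(b+c)$, together with the direction of its effect. To protect a whole family of two parents, as in \cite{ys}, replace $\epsilon$ by $\epsilon/2$.

\subsection{Data Model}

Privacy will hold for all datasets. For accuracy, the $n$ records are i.i.d.\ from an unknown distribution $P$ on $D$, and the entries within a record may be dependent in any way. Put $\mu=nP$. Inner products and the norm $\|\cdot\|$ are those of $L^2(\mu)$.

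\begin{definition}
$($Discordance and Separation$)$\\
The discordance of two candidates is $\Delta(r,j)=\mu(v_r\ne v_j)$. For $k\ge1$, the candidates are $k$-separated if $\Delta(r,j)\ge k$ for all $r\ne j$.
\end{definition}

Both $\Delta$ and $\sqrt\Delta$ satisfy the triangle inequality. For the TDT, let $H_r=\mu(v_r\ne0)$ be the expected number of heterozygous parents. Separation of the two candidates of one SNP means that $H_r\ge k$. The simulation model of \cite{ys} has $k=2n/3$, while we allow $k$ to be far smaller than $n$.

Throughout the paper,
\[
B=(32q^3\ln m)^{2^{q-1}},\qquad A=B/\sqrt{\ln m}.
\]
Thus $B=O(\log m)$ for binary entries and $B=O(\log^2m)$ for the TDT. The letter $C$ denotes constants that depend only on $q$ and may change from line to line.

We use Bernstein's inequality in the following form. A sum of independent variables bounded by $C$, with total variance $V$, is within $C(\sqrt{Vy}+y)$ of its mean with probability at least $1-2e^{-y}$.

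\section{Theoretical Contributions}

The idea is to give each candidate a small handicap, chosen so that at most one candidate can remain competitive under its own handicap. Because the handicaps barely change the distribution of the data, the expected number of competitive candidates is then close to one. We first construct the handicaps. We then apply them to Gaussian weights, to sampled records, and to private selection.

\subsection{Construction of the Handicaps}

In this subsection, $\mu$ is any measure on a finite set $D$, and $v_r:D\to\{0,\dots,q\}$ are at most $m$ functions that are $k$-separated. Write $\rho=\sqrt\Delta$.

\begin{lemma}
There are functions $\omega_r\ge0$ with $\|\omega_r\|^2\le4\ln m$ and $\|\omega_r\|_\infty^2\le4(\ln m)/k$ such that
\begin{equation}
v_r(z)\ne v_j(z)\ \Longrightarrow\ \max\{\omega_r(z),\omega_j(z)\}\ge\frac1{\rho(r,j)}. \label{eq:cover}
\end{equation}
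\end{lemma}

\begin{proof}
For $\lambda\ge0$, let $\pi_r^\lambda(l)=e^{-\lambda\Delta(r,l)}/Z_r(\lambda)$, normalized to be a distribution on $\cR$. Define
\[
\nu_r(z)=\int_0^\infty\pi_r^\lambda\{l:v_l(z)\ne v_r(z)\}\,\mathrm d\lambda .
\]
The mean of $\Delta(r,l)$ under $\pi_r^\lambda$ is $-(\ln Z_r)'(\lambda)$. Since $Z_r(0)=|\cR|$ and $Z_r(\infty)=1$,
\[
\int\nu_r\,\mathrm d\mu=\int_0^\infty\E_{l\sim\pi_r^\lambda}\Delta(r,l)\,\mathrm d\lambda\le\ln m .
\]
As $\Delta(r,l)\ge k$ for $l\ne r$, the same integral gives $\nu_r\le(\ln m)/k$.

Suppose that $v_r(z)\ne v_j(z)$. Every $l$ then differs at $z$ from $r$ or from $j$. The triangle inequality gives $\pi_j^\lambda\ge e^{-2\lambda\Delta(r,j)}\pi_r^\lambda$, so
\[
\nu_r(z)+\nu_j(z)\ge\int_0^\infty e^{-2\lambda\Delta(r,j)}\,\mathrm d\lambda=\frac1{2\Delta(r,j)} .
\]
Take $\omega_r=2\sqrt{\nu_r}$.
\end{proof}

Call a function $f$ {\it aligned} with $(r,j)$ if it has the sign of $v_r-v_j$ everywhere, vanishes where $v_r=v_j$, and has nonzero absolute values within a factor $q^2$ of each other. The main example is $f=v_r-v_j$.

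\begin{theorem}
$($Handicaps of small norm$)$\\
There are functions $w_r$ with $\|w_r\|\le A/8$ and $\|w_r\|_\infty\le A/(8\sqrt k)$ such that, for all $r\ne j$ and all $f$ aligned with $(r,j)$,
\[
\langle w_r-w_j,f\rangle\ge\|f\| .
\]
\end{theorem}

For $f=v_r-v_j$, the obvious choice $w_r=v_r/\sqrt k$ satisfies the inequality, but its norm can be of order $\sqrt{\mu(D)/k}$. The theorem removes this dependence on $\mu(D)$. For $q=1$, it suffices to take $w_r=(2v_r-1)\omega_r$. For $q\ge2$, a candidate can have rivals both above and below it at the same $z$, so there is no obvious sign to choose. We resolve this by allowing errors that are small after integration.

\begin{proof}
Let $K=16q^2\ln m$, $G=2qK$, and $R_s=G^{2^{s-1}-1}$. Then $R_1=1$, $R_{s+1}=GR_s^2$, and $GR_q=B$.

Fix $z$ and omit it from the notation. A {\it link} is a pair $(j,r)$ with $v_j<v_r$. Its length is $\rho(j,r)$, and its weight is
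\[
\mathrm{wt}(j,r)=\frac1{\rho(j,r)}-\frac{\rho(j,r)}K\,(\omega_j^2+\omega_r^2).
\]
A {\it chain} is a sequence $r_0,\dots,r_p$ whose consecutive pairs are links, so $p\le q$. Its weight is the sum of the weights of its links. We claim that
\begin{equation}
\mathrm{wt}(r_0,\dots,r_p)\le qR_q(\omega_{r_0}+\omega_{r_p}). \label{eq:chain}
\end{equation}

We may assume that the weight is positive. Let $\rho_0$ be the length of a shortest link of the chain. The positive terms of the weight sum to at most $q/\rho_0$. Hence every link of the chain, with length $\rho$ and an endpoint $a$, satisfies
\begin{equation}
\rho\,\omega_a^2\le qK/\rho_0 . \label{eq:link}
\end{equation}
We grow a subchain, starting from a shortest link. We maintain that, when it has $s$ links, its two ends are at $\rho$-distance at most $R_s\rho_0$. The two ends have different values, so by (\ref{eq:cover}) one of them, say $a$, has $\omega_a\ge1/(R_s\rho_0)$.

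(I) If $a$ is $r_0$ or $r_p$, the weight of the chain is at most $q/\rho_0\le qR_s\omega_a$, and (\ref{eq:chain}) follows.

(II) Otherwise, add the next link beyond $a$. By (\ref{eq:link}), its length is at most $qKR_s^2\rho_0$. The new ends are at distance at most $(R_s+qKR_s^2)\rho_0\le R_{s+1}\rho_0$.

Case (I) occurs for some $s\le p\le q$, which proves (\ref{eq:chain}).

Now define
\[
\tilde w_r=\max\{\mathrm{wt}(r_0,\dots,r_p)-qR_q\,\omega_{r_0}\},
\]
where the maximum is over chains ending at $r$, including the chain with no links. That chain and (\ref{eq:chain}) give $|\tilde w_r|\le qR_q\omega_r$. Appending a link to a chain shows that $\tilde w_r-\tilde w_j\ge\mathrm{wt}(j,r)$ whenever $v_j<v_r$.

Perform this construction for every $z$. Scale an aligned $f$ so that its nonzero absolute values lie in $[1,q^2]$, and write $\rho=\rho(r,j)$. The support of $f$ has measure $\rho^2$, so
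\begin{align*}
\langle\tilde w_r-\tilde w_j,f\rangle
&\ge\int|f|\Big(\frac1\rho-\frac\rho K(\omega_r^2+\omega_j^2)\Big)\mathrm d\mu\\
&\ge\rho-\frac{8q^2\rho\ln m}K=\frac\rho2\ge\frac{\|f\|}{2q^2}.
\end{align*}
Take $w_r=2q^2\tilde w_r$. Both norm bounds follow from Lemma 1 and the identity $4q^3R_q\sqrt{\ln m}=A/8$.
\end{proof}

\subsection{The Isolation Lemma}

\begin{definition}
$($Contenders$)$\\
Given scores $Y_r$, a metric $\sigma$ on $\cR$, and $\eta>0$, the set of contenders is
\[
\cN_\eta=\{r:\ Y_j-Y_r\le\eta\,\sigma(r,j)\ \text{for all } j\}.
\]
\end{definition}

Every maximizer is a contender. We need two elementary facts.

\begin{lemma}
If $|\cN_\eta|=1$, the maximizer $r^*$ satisfies $Y_{r^*}-Y_j>\eta\,\sigma(r^*,j)$ for all $j\ne r^*$.
\end{lemma}

\begin{proof}
Let $j\ne r^*$ minimize $(Y_{r^*}-Y_j)/\sigma(r^*,j)$, and let $\eta_0$ be the minimum. For every $l$,
\[
Y_l-Y_j\le\eta_0\big(\sigma(r^*,j)-\sigma(r^*,l)\big)\le\eta_0\,\sigma(j,l).
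\]
If $\eta_0\le\eta$, then $j$ is a second contender.
\end{proof}

\begin{lemma}
Let $Q$ and $Q_r$ $(r\in\cR)$ be equivalent probability measures with $\E_{Q_r}(\mathrm dQ/\mathrm dQ_r)^p\le\Lambda$ for some $p>1$. If events $\cK_r$ satisfy $\sum_rQ_r(\cK_r)\le s$ with $s\ge1$, then $\sum_rQ(\cK_r)\le s\,(m\Lambda)^{1/p}$.
\end{lemma}

\begin{proof}
H\"older's inequality gives $Q(\cK_r)\le\Lambda^{1/p}Q_r(\cK_r)^{1-1/p}$. It also gives $\sum_rQ_r(\cK_r)^{1-1/p}\le m^{1/p}s^{1-1/p}$.
\end{proof}

\begin{theorem}
$($Dimension-free isolation lemma$)$\\
Let $v_r\in\{0,\dots,q\}^N$ be at most $m$ distinct vectors, let $a_r\in\mathbb R$ be arbitrary, and let $g$ be a standard Gaussian vector. Put $Y_r=a_r+\langle g,v_r\rangle$ and $\sigma(r,j)=\|v_r-v_j\|_2$. For every $\eta>0$,
\[
\E|\cN_\eta|\le e^{\eta B}.
\]
Moreover, with probability at least $1-2\eta B$, the maximizer $r^*$ satisfies
\[
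Y_{r^*}-Y_j>\eta\,\|v_{r^*}-v_j\|_2\quad\text{for all } j\ne r^*.
\]
\end{theorem}

\begin{proof}
Apply Theorem 1 with the counting measure and $k=1$. Let $\cK_r$ be the set of weight vectors for which $r$ is a contender. Suppose that $g-4\eta w_r\in\cK_r$ and $g-4\eta w_j\in\cK_j$ for some $r\ne j$. Adding the two inequalities that compare $r$ and $j$ cancels $g$ and the offsets and leaves
\[
4\eta\,\langle w_r-w_j,v_r-v_j\rangle\le2\eta\,\sigma(r,j),
\]
which contradicts Theorem 1. Hence $\sum_rQ_r(\cK_r)\le1$, where $Q_r$ is the law of $g-4\eta w_r$.

The shift has norm at most $\eta A/2$, so Lemma 3 applies with $\Lambda=\exp(p(p-1)\eta^2A^2/8)$. Taking $p=1+2\sqrt{\ln m}/(\eta A)$ gives
\[
\E|\cN_\eta|\le\exp(\eta B/2+\eta B/4)\le e^{\eta B}.
\]
For the second claim we may assume $\eta B\le1$. Then $\Pr[|\cN_\eta|\ge2]\le e^{\eta B}-1\le2\eta B$, and Lemma 2 completes the proof.
\end{proof}

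For $q=1$ the theorem is sharp. With the full cube and no offsets, isolation fails as soon as some $|g_i|\le\eta$, which has probability $\Omega(\min\{1,\eta\ln m\})$.

A bound on the entries is also necessary. Take $N=1$, $v_r=r$, and $a_r=-r^2/(2m)$ for $0\le r<m$. The winner changes at values of $g$ spaced $1/m$ apart across $[0,1]$, so isolation fails with constant probability at $\eta=1/m$.

Before returning to privacy, we record a geometric consequence.

\begin{corollary}
Let a polytope of dimension at least two have at most $m$ vertices, all in $\{0,\dots,q\}^N$. Its projection to a uniformly random plane has at most $\sqrt{2\pi}\,B$ vertices in expectation.
\end{corollary}

\begin{proof}
Apply Theorem 2 to the vertices, without offsets. For an edge $e$, let $\gamma_e$ be the Gaussian measure of its normal cone within $e^\perp$. Fix a vertex $v_r$ and an edge $e$ leaving it in the unit direction $y$. Consider the points $g_0+sy$, with $g_0$ in the normal cone of $e$ and $0<s\le\eta$. They belong to $\cK_r$, and their nearest point in the normal cone of $v_r$ is $g_0$. These sets are therefore disjoint from that cone and, for different edges at $v_r$, from one another. Thus
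\[
1+2\Pr[0<g_1\le\eta]\sum_e\gamma_e\le e^{\eta B}.
\]
Letting $\eta\to0$ gives $2\sum_e\gamma_e\le\sqrt{2\pi}\,B$.

Almost surely, each edge of the projection is the image of an edge $e$ whose normal cone contains a nonzero vector of the plane. The plane meets $e^\perp$ in a uniformly random line, so this has probability at most $2\gamma_e$.
\end{proof}

For 0/1-polytopes, this strengthens the $O(N)$ bound of Black and Criado \cite{bc} to $O(\log m)$. For the polytope of $t\times t$ doubly stochastic matrices, it improves their $O(t^{3/2})$ to $O(t\log t)$.

\subsection{Isolation for Sampled Records}

We return to the model of Section III. The data are now discrete, and the TDT score is nonlinear. Let $\psi_r^X(z)$ be the derivative of $u(X,r)$ with respect to the mass of $X$ at $z$, and put
\[
\psi_r=\psi_r^\mu,\qquad\sigma(r,j)=\|\psi_r-\psi_j\| .
\]
Let $s_r=1$ for sums and $s_r=H_r^{-1/2}$ for the TDT. This is the order of the change that one record causes in a typical score.

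For the TDT, call a measure $X$ {\it $a$-typical} if $|X(v_r=y)-\mu(v_r=y)|\le a\sqrt{H_r}$ for all $r$ and $y=\pm1$. For sums, call every measure $a$-typical. In both cases the $a$-typical measures form a convex set.

\begin{lemma}
For either score, if the candidates are $k$-separated, the following hold.
\begin{enumerate}
\item[(a)] If $X$ is $a$-typical and $a\le\sqrt k/4$, then $\|\psi_r^X\|_\infty\le Cs_r$ and $\|\psi_r^X-\psi_r\|\le Cas_r$.
\item[(b)] $s_r+s_j\le C\sigma(r,j)/\sqrt k$ for $r\ne j$.
\item[(c)] There are functions $W_r$ with $\|W_r\|\le CA$ and $\|W_r\|_\infty\le CA/\sqrt k$ such that $\langle W_r-W_j,\psi_r-\psi_j\rangle\ge\sigma(r,j)$ for all $r,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For sums, $\psi_r^X=v_r$ and $\sigma\ge\sqrt\Delta$, and we take $W_r=w_r$.

For the TDT, let $F(b,c)=(b-c)/\sqrt{b+c}$ and $\theta=(b-c)/(b+c)\in[-1,1]$. Then
\[
F_b=\frac{1-\theta/2}{\sqrt{b+c}},\qquad F_c=-\frac{1+\theta/2}{\sqrt{b+c}},
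\]
and the second derivatives are $O((b+c)^{-3/2})$. The function $\psi_r^X$ equals $F_b$, $0$, or $F_c$ where $v_r$ equals $1$, $0$, or $-1$. In particular, $\|\psi_r\|\le3/2$.

(a) On the segment from $\mu$ to $X$, we have $b+c\ge H_r/2$. This gives the first bound. The derivatives change by at most $Ca/H_r$, on a set of measure $H_r$, which gives the second.

(b) Assume $H_r\ge H_j$, and put $\delta^2=\Delta(r,j)/H_r$. Where $v_r\ne v_j$, we have $|\psi_r-\psi_j|\ge s_r/2$, so $\sigma(r,j)\ge\delta/2$. If $H_j\ge H_r/2$, then $\delta^2\ge k/(2H_j)$. Otherwise $\Delta(r,j)\ge H_r-H_j$ gives $\delta^2\ge1/2\ge k/(2H_j)$. In both cases, $s_r\le s_j\le\delta\sqrt{2/k}$.

(c) Keep $H_r\ge H_j$. Write $\psi_r=\phi\circ v_r$ and $\psi_r-\psi_j=f_1+f_2$, where
\[
f_1=\phi\circ v_r-\phi\circ v_j,\qquad f_2=\phi\circ v_j-\psi_j .
\]
The function $\phi$ is increasing, and its positive differences lie in $[s_r/2,2s_r]$. Hence $f_1$ is aligned with $(r,j)$.

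The expected counts $b$ and $c$ of the two candidates differ by at most $\Delta(r,j)$. If $H_j\ge H_r/2$, it follows that
\[
\|f_2\|\le C\Delta(r,j)H_r^{-3/2}\sqrt{H_j}\le C\delta^2.
\]
Otherwise $\|f_2\|\le3\le6\delta^2$. Thus $\|f_2\|\le C\sigma(r,j)^2$. Theorem 1, applied to the functions $v_r+1$, now gives
\begin{align*}
\langle w_r-w_j,\psi_r-\psi_j\rangle&\ge\|f_1\|-A\|f_2\|\\
&\ge\sigma(r,j)-C_0A\,\sigma(r,j)^2
\end{align*}
for a constant $C_0$. Take $W_r=w_r+C_0A\psi_r$. The norm bounds hold because $H_r\ge k$.
\end{proof}

\begin{theorem}
$($Isolation for sampled records$)$\\
Consider either score, i.i.d.\ records, and $k$-separated candidates. Let $Y_r=u(x,r)$ and $L=\ln(mk)$. There is a constant $C_1$, depending only on $q$, such that
\[
\E|\cN_\eta|\le e^{C\eta B}\qquad\text{for all }\eta\ge C_1AL/\sqrt k .
\]
\end{theorem}

\begin{proof}
We may assume $\eta A\le\sqrt{\ln m}$, since otherwise $e^{\eta B}\ge m$. Then $\eta\le1$ and $AL/\sqrt k\le1/C_1$. The constants $C$ below do not depend on $C_1$, which we take sufficiently large.

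{\it Step 1: handicapped samples.} Put
\[
\kappa_r=\int(1-4\eta W_r)\,\mathrm dP,\qquad P_r=\frac{1-4\eta W_r}{\kappa_r}\,P .
\]
Since $4\eta\|W_r\|_\infty\le1/4$, $P_r$ is a distribution and $|\kappa_r-1|\le\min\{1/4,\,C\eta A/\sqrt n\}$. Write $P_r=(1-h_r)P$. Then $h_r$ is $4\eta/\kappa_r$ times the centered version of $W_r$, so
\begin{equation}
\int h_r\,\mathrm dP=0,\quad\|h_r\|\le C\eta A,\quad\|h_r\|_\infty\le\frac{C\eta A}{\sqrt k}. \label{eq:h}
\end{equation}
Independently for each $i$, draw $x_i\sim P$ and, for every $r$, a record $x_i^r\sim P_r$ maximally coupled with $x_i$. Let $X$ and $X^r$ be the counting measures of these samples, and put $M_r=\kappa_rX^r$. Then
\[
M_r=X-4\eta W_r\,\mu+\xi_r ,
\]
where the signed measure $\xi_r$ has mean zero.

{\it Step 2: concentration.} For $e\subseteq D$, the variable $M_r(e)-X(e)$ is a sum of independent bounded terms. Its variance is at most
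\[
C\int_e|h_r|\,\mathrm d\mu+2(\kappa_r-1)^2\mu(e)\le C\eta A\sqrt{\mu(e)} .
\]
By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/(mk)$. First, $X$ is $C\sqrt L$-typical. Second, for all $r,j$ and all cells $e=\{v_r=y,\,v_j=y'\}$,
\begin{equation}
|\xi_r(e)|\le C\big(\sqrt{\eta AL}\,\mu(e)^{1/4}+L\big). \label{eq:xi}
\end{equation}
On this event every $M_r$ is also $C\sqrt L$-typical. Indeed, $\eta A\le\sqrt L$ and $H_j\ge k\ge L$, so both $4\eta W_r\mu$ and $\xi_r$ give each set $\{v_j=y\}$, $y=\pm1$, a mass of absolute value at most $C\sqrt{LH_j}$.

{\it Step 3: at most one candidate survives.} On this event, suppose that $r$ is a contender for $X^r$ and $j\ne r$ is a contender for $X^j$. Let $\Phi=u(\cdot,r)-u(\cdot,j)$ and $\sigma=\sigma(r,j)$. The scores are homogeneous of degree $1$ or $1/2$, and $\kappa_r,\kappa_j\le5/4$. Therefore
\begin{equation}
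\Phi(M_j)-\Phi(M_r)\le\tfrac52\eta\sigma . \label{eq:both}
\end{equation}
By the mean value theorem, the left side equals
\begin{equation}
4\eta\,\langle W_r-W_j,f\rangle+\int f\,\mathrm d(\xi_j-\xi_r), \label{eq:mvt}
\end{equation}
where $f=\psi_r^M-\psi_j^M$ for some $M$ on the segment from $M_r$ to $M_j$. This $M$ is $C\sqrt L$-typical, so Lemma 4(a) and (b) give
\[
\|f-(\psi_r-\psi_j)\|\le C\sigma\sqrt{L/k},\qquad\|f\|_\infty\le C\sigma/\sqrt k .
\]
In particular, $\|f\|\le2\sigma$. By Lemma 4(c), the first term of (\ref{eq:mvt}) is at least $4\eta\sigma(1-CA\sqrt{L/k})\ge3\eta\sigma$.

The function $f$ has a constant value $f_e$ on each of the $(q+1)^2$ cells, and
\[
|f_e|\,\mu(e)^{1/4}\le\sqrt{\|f\|_\infty\|f\|}\le C\sigma k^{-1/4}.
\]
By (\ref{eq:xi}), the second term of (\ref{eq:mvt}) has absolute value at most
\[
C\sigma\Big(\sqrt{\eta AL/\sqrt k}+L/\sqrt k\Big)\le\frac{C\eta\sigma}{\sqrt{C_1}}<\frac{\eta\sigma}2 .
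\]
This contradicts (\ref{eq:both}). If $\cK_r$ is the set of datasets on which $r$ is a contender, we conclude that $\sum_rP_r^n(\cK_r)\le1+1/k$.

{\it Step 4: removing the handicaps.} Let $p=1+\sqrt{\ln m}/(\eta A)\ge2$. By (\ref{eq:h}), $(p-1)\|h_r\|_\infty\le1/2$, so
\[
(1-h_r)^{1-p}\le1+(p-1)h_r+C(p-1)^2h_r^2 .
\]
Integrating against $P$ and taking the $n$th power gives
\[
\E_{P_r^n}\Big(\frac{\mathrm dP^n}{\mathrm dP_r^n}\Big)^p\le e^{C(p-1)^2\|h_r\|^2}\le m^C .
\]
Lemma 3 yields $\E|\cN_\eta|\le(1+1/k)\,m^{C/p}\le e^{C\eta B}$, where we used $1/k\le\eta B$.
\end{proof}

\subsection{Accuracy of Differentially Private Selection}

By Lemma 4(b), the gap between two candidates is large compared with their own scales $s_r$ and $s_j$. The following mechanism uses these scales without knowing them.

\begin{definition}
$($Distance-Based Selection, cf.\ \cite{js,ad}$)$\\
Let $\overline u_t(x,r)$ and $\underline u_t(x,r)$ be the maximum and minimum of $u(y,r)$ over $d(x,y)\le t$. Let $T(x,r)$ be the least integer $t\ge0$ such that
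\[
\overline u_t(x,r)\ge\max_j\underline u_t(x,j).
\]
Output $r$ with probability proportional to $e^{-\epsilon T(x,r)/2}$.
\end{definition}

All candidates have the same range of scores, so $T\le n$. Also, $T(x,r)=0$ exactly when $r$ is a maximizer. Each of $\overline u_t$ and $\underline u_t$ depends only on one candidate's table of counts, so the mechanism runs in polynomial time for fixed $q$. Both are within $te^{\beta t}S(x,r)$ of $u(x,r)$ for every $\beta$-smooth upper bound $S$ in the sense of \cite{ys}, and no $\beta$ has to be chosen.

\begin{theorem}
$($Exact recovery$)$\\
Distance-based selection is $\epsilon$-differentially private. For either score, i.i.d.\ records, and $k$-separated candidates, it returns a maximizer of $u(x,\cdot)$ except with probability at most
\[
\frac{CB}{\sqrt k}\Big(\frac1\epsilon+A\ln(mk)\Big).
\]
The probability is over both the records and the mechanism.
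\end{theorem}

\begin{proof}
If $d(x,y)=1$, then $\overline u_{t+1}(y,r)\ge\overline u_t(x,r)$ and $\underline u_{t+1}(y,j)\le\underline u_t(x,j)$. Hence $T(y,r)\le T(x,r)+1$, which proves privacy.

For accuracy, we may assume that the stated bound, with a large constant, is below one. Let $\mathcal G$ be the event that $x$ is $C\sqrt L$-typical. By Bernstein's inequality, it fails with probability at most $1/k$.

On $\mathcal G$, every dataset within distance $t\le\sqrt k$ of $x$ is $(C\sqrt L+1)$-typical. By Lemma 4(a), its score for $r$ is within $Cts_r$ of $u(x,r)$. Thus $T(x,r)\le t$ implies, for all $j\ne r$,
\[
u(x,j)-u(x,r)\le Ct(s_r+s_j)\le Ct\,\sigma(r,j)/\sqrt k .
\]
Hence $r\in\cN_\eta$ for $\eta=C(t+AL)/\sqrt k$. Let $J(t)=|\{r:T(x,r)\le t\}|$. Theorem 3 gives, with $\gamma=CB/\sqrt k$,
\[
\E\big[\mathbf 1_{\mathcal G}\,(J(t)-1)\big]\le e^{\gamma(t+AL)}-1 .
\]
This also holds for $t>\sqrt k$, since then $e^{\gamma t}\ge m$.

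A maximizer has weight one in the mechanism. Given $x$, the failure probability is therefore at most
\[
\sum_re^{-\epsilon T(x,r)/2}-1=\int_0^\infty(J(t)-1)\,\frac\epsilon2e^{-\epsilon t/2}\,\mathrm dt .
\]
Averaging over $x$ bounds it by
\[
\frac1k+\frac{e^{\gamma AL}}{1-2\gamma/\epsilon}-1\le C\gamma\Big(\frac1\epsilon+AL\Big). \qedhere
\]
\end{proof}

For the TDT, Theorem 4 makes no assumption on linkage disequilibrium, allele frequencies, or effect sizes beyond separation. It covers the null case, in which the winner is determined by sampling noise alone.

\subsection{Candidates without Separation}

When some candidates are almost identical, the appropriate goal is to return an almost identical copy of the winner. For sums, this is possible for every distribution.

\begin{theorem}
Consider the sum score and i.i.d.\ records from any $P$. Let $0<\zeta<1$ and $L_\zeta=\ln(m/\zeta)$. With probability at least $1-\zeta$, for every $\tau\ge0$, any two candidates $r,j$ whose scores are within $\tau$ of the maximum satisfy
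\[
\sqrt{\Delta(r,j)}\le\frac{CB\,\tau}\zeta+\frac{CAB^2L_\zeta^{3/2}}{\zeta^2}.
\]
\end{theorem}

\begin{proof}
Choose $\eta=\zeta/(CB)$ so that the bound in Theorem 3 is at most $1+\zeta/2$. Let $k=(C_2AL_\zeta/\eta)^2$. Since $\ln(mk)\le CL_\zeta+2\ln C_2$, a large constant $C_2$ ensures $\eta\ge C_1A\ln(mk)/\sqrt k$.

Scan the candidates in decreasing order of expected score. Keep a candidate if its discordance from each one already kept is at least $k$. Every $r$ then has a kept representative $r'$ with $\Delta(r,r')<k$ and no smaller expected score. By Bernstein's inequality, with probability at least $1-\zeta/2$,
\[
u(x,r')\ge u(x,r)-C\sqrt{kL_\zeta}\quad\text{for all } r .
\]
The kept candidates are $k$-separated. By Theorem 3 and Lemma 2, with probability at least $1-\zeta/2$, the best kept candidate $r_0$ leads each kept $r'$ by at least $\eta\sqrt{\Delta(r_0,r')}$. On both events, any $r$ within $\tau$ of the maximum satisfies
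\[
\sqrt{\Delta(r,r_0)}\le\sqrt k+\big(\tau+C\sqrt{kL_\zeta}\big)/\eta .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{corollary}
Take any $m$ binary classifiers and $n$ i.i.d.\ labeled examples from any distribution. Select a classifier by the $\epsilon$-differentially private exponential mechanism, scored by the number of correct labels. With probability at least $1-2\zeta$, its probability of disagreeing with any given empirical risk minimizer on a fresh input is at most
\[
\frac Cn\Big(\frac{L_\zeta^4}{\epsilon^2\zeta^2}+\frac{L_\zeta^8}{\zeta^4}\Big).
\]
\end{corollary}

\begin{proof}
Let $v_r$ indicate that classifier $r$ is correct. Then $q=1$, and $\Delta(r,j)/n$ is the probability that $r$ and $j$ disagree. With probability at least $1-\zeta$, the selected score is within $\tau=2L_\zeta/\epsilon$ of the maximum \cite{mt}. Apply Theorem 5.
\end{proof}

\section{Theoretical Evaluation}

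We compare Theorem 4 first with all private mechanisms and then with the methods evaluated in \cite{ys}.

\subsection{Comparison with Arbitrary Mechanisms}

\begin{theorem}
Let $m=2^\ell\ge4$, $k\ge1$, $n\ge k\ell$, and $\epsilon\le1$. There is a distribution with $k$-separated binary sum scores on which every $\epsilon$-differentially private mechanism fails to return a maximizer with probability $\Omega(\min\{1,\ln m/(\epsilon\sqrt k)\})$.
\end{theorem}

\begin{proof}
Let $\cR=\{-1,1\}^\ell$. For each $i\le\ell$, a record belongs to block $i$ with probability $k/n$. It then has a fair sign $y$ and entries $v_r=\mathbf 1[r_i=y]$. All other records are zero. The candidates are $k$-separated. Let $n_i$ be the size of block $i$ and $S_i$ the sum of its signs. Every maximizer has $r_i=\mathrm{sign}(S_i)$ whenever $S_i\ne0$.

Let $t=\lceil2/\epsilon\rceil$, and let $\mathcal E$ be the event that $1\le|S_i|\le t$ for some $i$. Each block has $1\le n_i\le10k$ with probability at least $1-e^{-1}-1/10>1/2$. Hence, with probability at least $1/3$, at least a quarter of the blocks do. Given the sizes, the $S_i$ are independent, and each such block has $1\le|S_i|\le t$ with probability $\Omega(\min\{1,t/\sqrt k\})$. Thus $\Pr[\mathcal E]=\Omega(\min\{1,\ell t/\sqrt k\})$.

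On $\mathcal E$, take the first $i$ with $1\le|S_i|\le t$, and flip $|S_i|$ uniformly chosen majority signs in block $i$. This negates $S_i$ and preserves the conditional law of the dataset given $\mathcal E$. The two datasets have no common maximizer and are at distance at most $t\le3/\epsilon$. The conditional failure probability $f$ therefore satisfies $f\ge e^{-3}(1-f)$.
\end{proof}

For binary sums, Theorem 4 is thus optimal up to a constant when $\epsilon\le1/(A\ln(mk))$, and up to logarithmic factors for all $\epsilon\le1$.

\subsection{Comparison with Methods Using a Common Noise Scale}

Call a mechanism {\it common-scale} if it returns the SNP $i$ that maximizes $\chi^2_{TDT}(x,i)+S(x)Z_i$. Here $S(x)$ is at least the largest change that one record can cause in any SNP's statistic at $x$, and the $Z_i$ are i.i.d.\ with a density that does not depend on $n$. For fixed privacy parameters, this includes the exponential mechanism, permute-and-flip, and the mechanisms of \cite{ys,snm} applied to $\chi^2_{TDT}$.

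\begin{theorem}
Fix $k\ge1$ and a common-scale mechanism. For all sufficiently large $n$, there is a $k$-separated TDT distribution with three SNPs on which the mechanism fails with probability at least $1/50$.
\end{theorem}

\begin{proof}
Let the entry of SNP 1 be a fair sign. SNP 2 copies it, except that it is $0$ with probability $k/n$. SNP 3 is independent of both. It is a fair sign with probability $k/n$ and $0$ otherwise. For large $n$, the candidates are $k$-separated.

As $n\to\infty$, the statistic of SNP 1 converges in law to $\chi^2_1$, and its difference from that of SNP 2 tends to zero in probability. The number of records on which the two SNPs differ is asymptotically Poisson with mean $k$ and is independent of SNP 1. Given a nonempty set of such records and their signs, the two statistics are equal for at most two values of the remaining sum, which has probability $o(1)$. The statistic of SNP 3 has mean at most one, so it is at most $2$ with probability at least $1/2$. Therefore one of the first two SNPs is the unique winner with probability at least
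\[
\tfrac12(1-e^{-k})\Pr[\chi^2_1>2]-o(1)\ge0.049-o(1).
\]

The counts $(b,c)$ of SNP 3 are bounded in probability, and increasing the larger count by one strictly increases its statistic. Hence $1/S(x)$ is bounded in probability, and the difference between the first two statistics, divided by $S(x)$, tends to zero in probability. Translation of a density is continuous in $L^1$. The conditional probabilities of selecting SNP 1 and SNP 2 thus differ by a quantity that tends to zero in probability. The failure probability is at least $0.049/2-o(1)$.
\end{proof}

On the same distributions, the failure probability in Theorem 4 tends to zero as $k$ grows, uniformly in $n$. The difference arises because one rare SNP inflates a common noise scale for all the others.

\section{Conclusion}

We proved a Gaussian isolation lemma for bounded integer vectors that depends on the number of vectors and not on their dimension. Its analogue for i.i.d.\ records shows that, for bounded integer sums and the TDT, pairwise separation alone guarantees exact private selection, up to logarithmic factors in the required separation. The following problems remain open:
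\begin{enumerate}
\item[i)] Deciding whether $B$ can be replaced by $\mathrm{poly}(q)\log m$, since we proved sharpness only for $q=1$;
\item[ii)] Removing the additive term $A\ln(mk)$ from Theorem 4 and obtaining constants of practical size;
\item[iii)] Extending Theorem 5 to the TDT, and Theorem 4 to other contingency table statistics.
\end{enumerate}

\end{document}
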